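# Efficiency limits for regression of partially exchangeable Gaussian relational arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

Marrs, Fosdick and McCormick make generalized least squares feasible for relational data by assuming that the errors are exchangeable in the $n$ actors. This paper determines how far that assumption can be weakened. We consider one directed array with normal errors that have bounded variances, a covariance matrix bounded below, and no correlation between disjoint pairs of actors. The covariance matrix is invariant only under a known permutation group $G$. Provided that the smallest orbit of $G$ grows faster than $\log n$, the accuracy of generalized least squares with known covariance is uniformly attainable in the limit if and only if one index $\kappa(G)$ tends to zero. The index is the largest ratio of the number of classes of partners of an actor to the size of that actor's orbit. Exchangeability within equal blocks suffices exactly when the block size grows faster than $n^{1/2}$. At block size $n^{1/2}/2$, every estimator has worst-case mean-square error larger than the benchmark by a factor of order at least $n^{1/2}$. No group of order $O(n)$ suffices, whereas for suitable primes $n$ some groups of order $nh$ do, with $h$ diverging arbitrarily slowly.

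## 1 Introduction

Data on trade, migration and social contact record a value for each ordered pair of actors. A standard analysis relates these values to covariates through

$$
y_{ij}=\beta^Tx_{ij}+\xi_{ij},\qquad (i,j=1,\ldots,n;\ i\ne j). \tag{1}
$$

Errors of relations with a common actor are usually correlated. Ordinary least squares can then be less accurate than generalized least squares by a factor of order $n$. Realizing the gain requires an estimate of the error covariance matrix, often from a single array.

Two kinds of assumption have been used to estimate that matrix. The first, dyadic clustering, requires only that relations with no common actor be independent (Fafchamps and Gubert, 2007; Aronow et al., 2015; Tabord-Meehan, 2019; Harrison and Jacho-Chávez, 2026). It supplies standard errors for ordinary least squares. For directed data its covariance estimate is singular, and so cannot be used for weighting (Marrs et al., 2023).

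The second adds symmetry. Marrs et al. (2023) assume invariance under all $n!$ relabelings of the actors, which leaves five parameters for one array, and they recommend feasible generalized least squares. They caution that heterogeneous actors may violate the assumption. Pan et al. (2021) relax it to exchangeability within communities and construct standard errors for that model. Neither paper determines how much symmetry efficient estimation requires.

Covariance matrices with a general symmetry group have a separate literature, going back at least to Andersson (1975). Shah and Chandrasekaran (2012) obtain rates for group-averaged sample covariances, including sparse ones, under a bounded spectral norm. Soloveychik et al. (2016) and Thornton (2026) give related sample-size conditions and rates. These results do not settle the question here, where there is one observation, the spectral norm may grow like $n$, and the weights are applied to the data from which they were estimated.

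In this work we treat an arbitrary group of relabelings, with normal errors. We prove a lower bound on the excess mean-square error of every estimator of $\beta$, and construct a feasible generalized least squares estimator with a corresponding upper bound. When all orbits are large relative to $\log n$, the two bounds give a necessary and sufficient condition for efficiency. To our knowledge no such condition was available, even for a growing number of exchangeable blocks.

## 2 Efficiency in relational regression

### 2.1 Partially exchangeable covariance matrices

Write (1) as $y=X\beta+\xi$, where $n\ge3$, the fixed matrix $X$ has full column rank $p$, and $\xi\sim N(0,\Omega)$. Let $G$ be a known group of permutations of the actors. Each $g\in G$ sends relation $(i,j)$ to $(g(i),g(j))$, and we also write $g$ for the resulting permutation matrix. A matrix is *invariant* if it commutes with every $g\in G$.

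Fix a known constant $K\ge9$. Let $\mathcal C(G)$ consist of the invariant symmetric matrices $\Omega$ such that

1. the entry for two relations with no common actor is zero;
2. every diagonal entry is at most $K$;
3. $\Omega\succeq I$, where $\succeq$ is the positive semidefinite order.

The third condition holds, for example, when the errors contain independent noise of unit variance. The trivial group gives the dyadic clustering pattern. The full symmetric group gives the exchangeable pattern of Marrs et al. (2023).

### 2.2 The cost of an unknown covariance matrix

If $\Omega$ is known, the minimax estimator is

$$
\hat\beta_{GLS}=VX^T\Omega^{-1}y,\qquad V=(X^T\Omega^{-1}X)^{-1}.
$$

For a single nonzero covariate $x$, define

$$
\rho(G,x)=\inf_{\hat\beta}\ \sup_{\beta\in\mathbb R,\ \Omega\in\mathcal C(G)}\frac{E(\hat\beta-\beta)^2}{V},\qquad \rho(G)=\sup_x\rho(G,x).
$$

The infimum is over all estimators, and $\rho(G)\ge1$. A sequence of groups provides enough symmetry for efficient regression when $\rho(G)\to1$.

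## 3 Lower bound under partial exchangeability

### 3.1 An index of heterogeneity

Let $m_i$ be the size of the orbit of actor $i$, and let $G_i$ be the subgroup that fixes $i$. The orbits of $G_i$ divide the other $n-1$ actors into $r_i$ *classes*. Thus $m_i$ counts the actors equivalent to $i$, and $r_i$ counts the kinds of partner that $i$ can tell apart. Put

$$
\kappa=\kappa(G)=\max_i\frac{r_i}{m_i},\qquad m=\min_i m_i.
$$

Full exchangeability has $\kappa=1/n$, and dyadic clustering has $\kappa=n-1$.

### 3.2 A bound for every estimator

The lower bound applies to an ordinary sender covariate, such as the logarithm of an exporter's gross domestic product.

**Theorem 1.** *Assume the model of Section 2.1. Let $O$ be a union of orbits, each of size $q$. Suppose that, for each $i\in O$, the classes of $i$ can be merged into $k+1\ge2$ cells of at least $d\ge1$ actors each. Let $x_{ij}=v_i$, where $v\ne0$ vanishes outside $O$. Then*

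$$
\rho(G,x)\ge\max\left\{1+\left(\frac{q+1}{k}+\frac{20}{d}\right)^{-1},\ \frac{d\,(k-q-1)}{20k}\right\}. \tag{2}
$$

*Consequently there is an absolute constant $c>0$ such that $\rho(G)\ge1+c(\kappa-1/m)$ for every group $G$.*

The first term in (2) describes a gradual loss while there are fewer cells than equivalent actors. The second shows that the loss has at least the order of the cell size once $k\ge2(q+1)$. If $\sum_iv_i=0$, then (2) also holds for the slope in a model with an intercept. The proof is in Section S1.

## 4 Estimator definition and evaluation

### 4.1 Why averaging residual products is not enough

The direct extension of the exchangeable estimator $\hat\Omega_E$ would average residual products over $G$ and impose the known zeros. This fails on $\mathcal C(G)$ even for the full symmetric group.

Take $\xi_{ij}=\alpha_j+\epsilon_{ij}$, with independent normal terms of variances $2$ and $1$. Regress on an intercept and $x_{ij}=v_i\in\{-1,1\}$, where $\sum_iv_i=0$, and let $e$ be the least squares residual. Counting pairs of relations gives

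$$
x^T\hat\Omega_Ex=\sum_i\Big(\sum_{j\ne i}e_{ij}\Big)^2-n\hat\phi_a-n(n-2)(\hat\phi_c+2\hat\phi_d).
$$

Here $\hat\phi_a$, $\hat\phi_c$ and $\hat\phi_d$ are the reciprocal, common-receiver and sender–receiver averages, with probability limits $0$, $2$ and $0$. The first term is distributed as $(n+1)\chi^2_{n-2}$. Hence $n^{-2}x^T\hat\Omega_Ex\to-1$ in probability, and the estimated variance of the slope is negative with probability tending to one. This is compatible with the consistency theorem of Marrs et al. (2023), which concerns the scale $n^{-1}$, since the true variance here has order $n^{-2}$.

### 4.2 A cross-fitted estimator

We split $y$ into six independent folds, using projections that commute with every invariant matrix. To weight one fold, we estimate $\Omega$ from four others. The first of these gives a crude upper bound for $\Omega$. Each of the next three improves the current bound by matching second moments of contrasts adapted to it. Section S2 gives the full definition and the proof of the following result.

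**Theorem 2.** *Assume the model of Section 2.1, and put*

$$
\delta^2=\kappa+\frac{\log n}{m}.
$$

*There are $c,C>0$, depending only on $K$ and $p$, with the following property. If $\delta\le c$, then for every $X$ there is a positive definite estimator $\hat\Omega$ such that $\hat V=(X^T\hat\Omega^{-1}X)^{-1}$ and $\hat\beta=\hat VX^T\hat\Omega^{-1}y$ satisfy*

$$
E\{(\hat\beta-\beta)(\hat\beta-\beta)^T\}\preceq(1+C\delta^2)V,
$$

$$
E\|V^{-1/2}(\hat\beta-\hat\beta_{GLS})\|^2+E\|V^{-1/2}\hat VV^{-1/2}-I\|^2\le C\delta^2,
$$

*for all $\beta$ and all $\Omega\in\mathcal C(G)$.*

No condition on the covariates is needed beyond full rank. When $\delta\to0$ and $p$ is fixed, the second inequality shows that Wald intervals based on $\hat V$ have asymptotically correct coverage, uniformly in $X$, $\beta$ and $\Omega$.

Theorems 1 and 2 together give the characterization.

**Corollary 3.** *In the model of Section 2.1 with $K$ fixed, consider any sequence of groups with $m/\log n\to\infty$. Then $\rho(G)\to1$ if and only if $\kappa(G)\to0$. If $\kappa\to0$ and $\kappa\ge2(\log n)/m$, then $\rho(G)-1$ has exact order $\kappa$.*

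## 5 Patterns of partial exchangeability

We now evaluate the bounds for specific assumptions. Constants, including those implicit in $\asymp$, depend only on $K$. The calculations are in Section S3.

**Corollary 4.** *The following hold in the model of Section 2.1.*

*(a) Dyadic clustering. For the trivial group, $\rho(G)\asymp n$, and ordinary least squares attains this order.*

*(b) Exchangeable blocks. Let $G$ consist of all permutations within $n/m$ known blocks of size $m\ge2$. Then*

$$
\rho(G)-1\asymp\frac n{m^2}\quad\Big(Cn^{1/2}\le m\le \frac n{\log n}\Big),\qquad
\rho(G)\ge\frac{n}{640\,m}\quad\Big(m\le\frac{n^{1/2}}2\Big).
$$

*Both lower bounds hold for every nonzero sender covariate. As $n\to\infty$, $\rho(G)\to1$ if and only if $m/n^{1/2}\to\infty$.*

*(c) Small groups. If $n\to\infty$ and $\rho(G)\to1$, then $|G|/n\to\infty$. Conversely, let $n$ be prime, let $h$ divide $n-1$, and let $G$ consist of the $nh$ maps $i\mapsto ai+b$ modulo $n$ with $a^h=1$. Then $\rho(G)-1\asymp1/h$ for $C\le h\le n/\log n$.*

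The transition in (b) is abrupt. Shrinking the blocks by a constant factor takes the worst-case risk ratio from below two to at least order $n^{1/2}$. By (c), stationarity of actors placed on a circle is not enough. By Dirichlet's theorem on primes in arithmetic progressions, $h$ in (c) can diverge arbitrarily slowly, so the condition $|G|/n\to\infty$ cannot be strengthened.

The number of covariance parameters does not explain these results. Blocks of size $n^{1/2}/2$ leave $O(n^{3/2})$ parameters, far fewer than the $n(n-1)$ observations, and the loss is unbounded. The groups in (c) leave at least $(n-1)(n-2)/(2h)$ parameters, and the loss vanishes as $h\to\infty$.

## 6 Discussion

For normal errors, feasible generalized least squares needs much less than full exchangeability. Five covariance parameters can be replaced by nearly $n^2$, provided that orbits are large and each actor has many more equivalent actors than classes of partners. Theorem 1 shows that this last requirement cannot be avoided by any method. The lower bound also applies to every larger model that contains these normal distributions.

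The upper bound is more restricted. It uses normality, a known group and known bounds on $\Omega$. Its constants are large, and we make no claim about computation or performance in small samples. We have not determined whether the term $(\log n)/m$ can be removed, or whether $n/m$ is the exact order of $\rho(G)$ for blocks with $1\ll m\le n^{1/2}/2$.

## References

Andersson, S. (1975). Invariant normal models. *Ann. Statist.* 3, 132–154.

Aronow, P. M., Samii, C. and Assenova, V. A. (2015). Cluster-robust variance estimation for dyadic data. *Political Analysis* 23, 564–577.

Fafchamps, M. and Gubert, F. (2007). The formation of risk sharing networks. *J. Dev. Econ.* 83, 326–350.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Harrison, B. O. and Jacho-Chávez, D. T. (2026). Rate-agnostic Wald inference for dyadic regressions. arXiv:2609.16968.

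Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Livshyts, G. V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J. Anal. Math.* 145, 257–306.

Marrs, F. W., Fosdick, B. K. and McCormick, T. H. (2023). Regression of exchangeable relational arrays. *Biometrika* 110, 265–272. arXiv:1701.05530.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11, 50–59.

Pan, M., McCormick, T. H. and Fosdick, B. K. (2021). Inference for network regression models with community structure. *Proc. 38th Int. Conf. Machine Learning*.

Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. *Proc. Fifth Berkeley Symp.* 1, 355–372.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* 14, 1139–1151.

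Serre, J.-P. (1977). *Linear Representations of Finite Groups*. Springer.

Shah, P. and Chandrasekaran, V. (2012). Group symmetry and covariance regularization. *Electron. J. Statist.* 6, 1600–1640.

Soloveychik, I., Trushin, D. and Wiesel, A. (2016). Group symmetric robust covariance estimation. *IEEE Trans. Signal Process.* 64, 244–257.

Tabord-Meehan, M. (2019). Inference with dyadic data: asymptotic behavior of the dyadic-robust t-statistic. *J. Bus. Econ. Statist.* 37, 671–680.

Thornton, M. A. (2026). Symmetry-aware convex shrinkage for high-dimensional covariance estimation. arXiv:2605.17111.

---

# Supplementary material

## S1 Proof of Theorem 1: the lower bound

We construct a submodel in which unknown covariances act as nuisance regression coefficients. This is the covariance-adjustment view of estimated weights in Rao (1967).

### S1.1 A submodel with independent senders

Let the rows $\xi_i=(\xi_{ij})_{j\ne i}$ be independent, with identity covariance for $i\notin O$. In each orbit contained in $O$, choose one actor. For that actor, choose an orthonormal basis $f_0,\ldots,f_k$ of the span of the cell indicators, with $f_0=(n-1)^{-1/2}\mathbf 1$. These vectors are fixed by the actor's stabilizer, so $G$ carries them unambiguously to the other actors of the orbit.

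Give each orbit its own parameter $\gamma\in\mathbb R^k$ with $\|\gamma\|\le1$. For an actor $i$ of the orbit, let

$$
s_i=(f_1^T\xi_i,\ldots,f_k^T\xi_i)^T\sim N(0,2dI),\qquad f_0^T\xi_i=\gamma^Ts_i+2\epsilon_i,
$$

where $\epsilon_i$ is an independent standard normal variable. The component of $\xi_i$ orthogonal to the cell indicators is independent and standard normal.

The resulting $\Omega$ is invariant and has the required zeros. On the span of the cell indicators, with coordinates $(t,s)$, its precision form is

$$
\frac{\|s\|^2}{2d}+\frac{(t-\gamma^Ts)^2}{4}\le t^2+\|s\|^2.
$$

Hence $\Omega\succeq I$. On the same span the covariance has norm at most $4+2d(1+\|\gamma\|^2)\le8d$. The projection onto that span has diagonal entries at most $1/d$, so every variance is at most $9$. Thus $\Omega\in\mathcal C(G)$.

Put $w_i=(n-1)^{1/2}v_i$ and $t_i=f_0^Ty_i$. Then

$$
t_i=\beta w_i+\gamma^Ts_i+2\epsilon_i\qquad(i\in O). \tag{S1}
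$$

The law of the remaining data, including the $s_i$, does not depend on the parameters. For all values of the parameters, $V=4/\|w\|^2$.

### S1.2 Proof of Theorem 1

We use the van Trees inequality (Gill and Levit, 1995). For a regular model and a smooth prior density vanishing on the boundary of a box, the Bayes mean-square error matrix is at least the inverse of the sum of the expected Fisher information and the information of the prior. The density $a^{-1}\cos^2\{\pi u/(2a)\}$ on $[-a,a]$ has information $\pi^2/a^2$.

Give all coordinates independent priors of this form. Take $a=k^{-1/2}$ for the coordinates of each $\gamma$, and let $a\to\infty$ for $\beta$. Apply the inequality to (S1), conditionally on the remaining data.

For one orbit, let $S$ be the $q\times k$ matrix with rows $s_i^T$, and let $w_o$ be the corresponding part of $w$. After elimination of $\gamma$ by a Schur complement, the orbit contributes

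$$
\tfrac14w_o^T\Big(I+\frac{SS^T}{4\pi^2k}\Big)^{-1}w_o
$$

to the information for $\beta$. The matrix $SS^T/(4\pi^2k)$ is distributed as $\tau W$, where $\tau=d/(2\pi^2k)$ and $W$ is standard Wishart of order $q$ with $k$ degrees of freedom. By rotational invariance, $E(I+\tau W)^{-1}=\psi I$ for a scalar $\psi$. Jensen's inequality now bounds the limiting Bayes risk below by $4/(\psi\|w\|^2)$. Therefore $\rho(G,x)\ge1/\psi$.

Let $L$ be a uniformly chosen eigenvalue of $\tau W$. Then $EL=\tau k$ and $EL^2=\tau^2k(q+k+1)$. By the Cauchy–Schwarz inequality,

$$
1-\psi=E\frac L{1+L}\ge\frac{(EL)^2}{EL+EL^2}=\frac{\tau k}{1+\tau(q+k+1)}.
$$

This rearranges to $1/\psi\ge1+\{(q+1)/k+2\pi^2/d\}^{-1}$. If $k>q+1$, then $EW^{-1}=I/(k-q-1)$, so also $1/\psi\ge\tau(k-q-1)$. Since $2\pi^2<20$, we obtain (2).

In the submodel, $\mathbf 1^T\Omega^{-1}x=(n-1)\sum_iv_i/4$. When this vanishes, adding an intercept leaves the benchmark variance of the slope unchanged, and the same bound applies.

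For the last assertion, take one orbit of size $q$ whose actors have $r\ge2$ classes. If $r<800q$, the first term of (2), with $k=r-1$ and $d=1$, gives

$$
\rho(G)\ge1+\frac{r-1}{16002\,q}.
$$

If $r\ge800q$, merge the classes into $2q+3$ cells, each containing at least $r/(10q)$ classes. The second term of (2) gives $\rho(G)\ge r/(400q)\ge1+r/(800q)$. The assertion follows because $\max_i(r_i-1)/m_i\ge\kappa-1/m$. $\square$

## S2 Proof of Theorem 2: the upper bound

### S2.1 Notation and outline of proof

Throughout, $c$ and $C$ denote positive constants depending only on $K$ and $p$, and $\delta$ is smaller than a suitable such constant. Note that $\delta^2\ge1/m\ge1/n$. Test vectors may be complex. We write $\|u\|_B^2=u^*Bu$, use $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of matrices, and put

$$
\mathcal A(H)=|G|^{-1}\sum_{g\in G}gHg^{-1}.
$$

The *star* of actor $i$ is the set of $2(n-1)$ relations involving $i$. Let $\mathcal S_i$ be the space of complex vectors supported on it, let $J_i$ be the projection onto $\mathcal S_i$, and let $J_{ij}=J_iJ_j$. Then $\sum_iJ_i=2I$ and $\sum_{i<j}J_{ij}=I$. Any matrix $H$ with the zero pattern of $\mathcal C(G)$ satisfies

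$$
H=\sum_iJ_iHJ_i-\sum_{i<j}J_{ij}HJ_{ij}. \tag{S2}
$$

In particular, for $\Omega\in\mathcal C(G)$ and $\Sigma_i=J_i\Omega J_i$,

$$
\Omega\preceq\sum_i\Sigma_i\preceq\Omega+2KI. \tag{S3}
$$

A *star family with bound $K'$* is a collection of real positive semidefinite matrices $\Gamma_i=J_i\Gamma_iJ_i$, with diagonal entries at most $K'$, such that $g\Gamma_ig^{-1}=\Gamma_{g(i)}$. Its sum $\Gamma=\sum_i\Gamma_i$ is invariant. Since $\|\Gamma_i\|\le2K'n$, we have $\Gamma\preceq4K'nI$. Two stars share only two relations, so

$$
u^*(\Gamma-\Gamma_i)u\le2K'\sum_{j\ne i}\|J_{ij}u\|^2=2K'\|u\|^2\qquad(u\in\mathcal S_i). \tag{S4}
$$

We call the family an *envelope* if $\Gamma\succeq\Omega$. The $\Sigma_i$ form an envelope with bound $K$, and so $\Omega\preceq4KnI$.

We use the following consequence of Lemma 1 of Laurent and Massart (2000). If $z$ is a real standard normal vector and $N\succeq0$, then with probability at least $1-2e^{-\omega}$,

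$$
-2(\omega\|N\|\operatorname{tr}N)^{1/2}\le z^TNz-\operatorname{tr}N\le2(\omega\|N\|\operatorname{tr}N)^{1/2}+2\omega\|N\|. \tag{S5}
$$

For Hermitian $N$, the same bounds follow by taking its real part.

Section S2.2 reduces matrix inequalities on a star to subspaces of small dimension and constructs the folds. Section S2.3 estimates an envelope from one fold. Section S2.4 turns an envelope into an accurate estimate of $\Omega$. Section S2.5 combines these steps by cross-fitting, in the spirit of Schick (1986). The representation theory used is standard (Serre, 1977).

### S2.2 Lemmas in support of Theorem 2

Let $\mathcal F=\bigoplus_i\mathcal S_i$ be the external orthogonal sum of the star spaces. The group acts on $\mathcal F$, with $g$ carrying summand $i$ to summand $g(i)$.

Every unitary representation of $G_i$ has the form $\bigoplus_\sigma V_\sigma\otimes W_\sigma$. Here $V_\sigma$ is irreducible of dimension $d_\sigma$, and $G_i$ acts trivially on $W_\sigma$. Fix an orthonormal basis of $V_\sigma$ with first vector $e_1$. The element

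$$
\pi_\sigma=\frac{d_\sigma}{|G_i|}\sum_{g\in G_i}\overline{\sigma_{11}(g)}\,g
$$

acts as the orthogonal projection onto $e_1\otimes W_\sigma$. We call a nonzero space $U=\pi_\sigma\mathcal S_i$ a *test space*, and attach to it the numbers

$$
\mu=\dim U,\qquad\nu=\mu+\log n,\qquad M=m_id_\sigma.
$$

**Lemma S1.** *There are at most $2n^2$ test spaces, and each has $\nu\le2\delta^2M$. A $G_i$-invariant Hermitian form on $\mathcal S_i$ is nonnegative if it is nonnegative on every test space in $\mathcal S_i$. If $a\in U$ is regarded as a vector of $\mathcal F$, then $\|\mathcal A(aa^*)\|=\|a\|^2/M$.*

*Proof.* The count follows from $\dim\mathcal S_i<2n$. The star consists of $2r_i$ orbits of $G_i$, and each spans a subrepresentation of the regular representation. Thus $\mu\le2r_id_\sigma\le2\kappa M$. Also $\log n\le M(\log n)/m$.

By Schur's lemma, an invariant form has matrix $\bigoplus_\sigma I\otimes H_\sigma$, which proves the second claim. For $a=e_1\otimes a'$, the average of $aa^*$ over $G_i$ is $d_\sigma^{-1}I\otimes a'a'^*$. The $m_i$ cosets of $G_i$ move this matrix to orthogonal summands of $\mathcal F$, which proves the third. $\square$

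The next lemma rests on the familiar fact that an invariant normal vector contains independent replicates (Andersson, 1975). Its last assertion says that the components with too few replicates occupy little of any one star.

**Lemma S2.** *There are self-adjoint real linear combinations $P_0,\ldots,P_5$ and $b_1,\ldots,b_5$ of elements of $G$ with the following properties. The $P_t$ are mutually orthogonal projections with sum $I$, and $P_0$ commutes with $G$. For $t\ge1$,*

$$
b_t=b_tP_t,\qquad\|b_t\|^2\le10,\qquad\mathcal A(b_t^2)=I-P_0.
$$

*If $a$ lies in one summand of $\mathcal F$, then $\|P_0a\|^2\le128\kappa\|a\|^2$.*

*Proof.* The real group algebra, with adjoint $g\mapsto g^{-1}$, is a direct sum of algebras of $k\times k$ matrices over the reals, the complex numbers or the quaternions, with conjugate transposition as adjoint. Let $P_0$ be the sum of the identity elements of the summands with $k\le4$.

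In each other summand, distribute the $k$ diagonal matrix units among $P_1,\ldots,P_5$, giving $P_t$ a number $k_t\ge\lfloor k/5\rfloor\ge k/10$. The component of $\mathcal A(P_t)$ in this summand is central and self-adjoint, so it is a real multiple of the identity. Real parts of traces show that the multiple is $k_t/k$. Define $b_t=(k/k_t)^{1/2}P_t$ on this summand.

It remains to bound $P_0$. We have $P_0=|G|^{-1}\sum_\tau d_\tau\sum_g\overline{\chi_\tau(g)}\,g$, where $\tau$ ranges over certain complex irreducible representations with $d_\tau\le8$. For $a$ in summand $i$, only elements of $G_i$ contribute to $a^*P_0a$. Their contribution acts on an irreducible representation $\sigma$ of $G_i$ as the scalar

$$
\frac1{m_id_\sigma}\sum_\tau d_\tau\ell_{\tau\sigma},
$$

where $\ell_{\tau\sigma}$ is the multiplicity of $\sigma$ in the restriction of $\tau$. The scalar vanishes unless $d_\sigma\le8$.

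By Frobenius reciprocity, $\sum_\tau\ell_{\tau\sigma}^2$ is at most the dimension of the space of operators commuting with the representation of $G$ induced by $\sigma$. Such an operator has $d_\sigma\times d_\sigma$ blocks indexed by pairs of actors in the orbit of $i$. It is determined by its $(i,j)$ blocks, with one $j$ from each orbit of $G_i$. The dimension is therefore at most $(r_i+1)d_\sigma^2$. Since $\ell_{\tau\sigma}\le\ell_{\tau\sigma}^2$, the scalar is at most $64(r_i+1)/m_i\le128\kappa$. $\square$

Every invariant matrix commutes with each $P_t$ and $b_t$. The folds $P_0\xi,\ldots,P_5\xi$ are therefore independent, and

$$
\operatorname{var}(b_t\xi)=b_t^2\Omega\preceq10\,\Omega,\qquad\mathcal A(b_t^2\Omega)=(I-P_0)\Omega. \tag{S6}
$$

Translates of a contrast on one star may be strongly correlated, as the row sums are in Section 4.1. The following correction removes that difficulty.

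**Lemma S3.** *Take an envelope with bound $K'$ and a number $\lambda\ge0$. Put $B=\Gamma+\lambda I$ and $B_i=\Gamma_i+\lambda J_i$. For $u\in\mathcal S_i$, define*

$$
\tilde u=(I-P_0)B^{-1}B_iu.
$$

*If $\|u\|_{B_i}=1$, then*

$$
\|u-\tilde u\|_B^2\le4K'\|u\|^2+512\kappa. \tag{S7}
$$

*If $u$ also lies in a test space, then $N=B^{1/2}\mathcal A(\tilde u\tilde u^*)B^{1/2}$ satisfies*

$$
\operatorname{tr}N\le2,\qquad\|N\|\le2/M. \tag{S8}
$$

*Proof.* Define a map on $\mathcal F$ by $\Lambda(a_1,\ldots,a_n)=B^{-1/2}\sum_jB_j^{1/2}a_j$. It commutes with the action of $G$, and $\|\Lambda\|^2\le2$ because $\sum_jB_j\preceq2B$.

Place the unit vector $a=B_i^{1/2}u$ in summand $i$. Then $B^{1/2}\tilde u=(I-P_0)\Lambda a$. If $u$ lies in a test space, so does $a$, and Lemma S1 gives (S8).

For (S7), write

$$
B^{1/2}(u-\tilde u)=B^{-1/2}(\Gamma-\Gamma_i)u+\Lambda P_0a.
$$

Since $0\preceq\Gamma-\Gamma_i\preceq B$, the first term has squared norm at most $u^*(\Gamma-\Gamma_i)u$, which is bounded by (S4). The second has squared norm at most $256\kappa$, by Lemma S2. $\square$

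### S2.3 Estimating an envelope

Call a statistic *translation invariant* if it is unchanged when a vector in the column space of $X$ is added to $y$.

**Proposition S4.** *There is a constant $K'\ge2K$, depending only on $K$, with the following property. From any fold $P_ty$ with $t\ge1$, one can construct a translation invariant star family with bound $K'$ that is an envelope with probability at least $1-n^{-20}$. For every fixed real vector $w$, its sum satisfies*

$$
E(w^T\Gamma w)^4\le C(w^T\Omega w)^4. \tag{S9}
$$

*Proof.* **Construction.** Write $b=b_t$, and give $G$ the uniform probability measure. For a real vector $w$, define a linear map into $L^2(G)$ by $(F_wu)(g)=w^Tgu$. Then $F_w^*F_w=\mathcal A(ww^T)$, and $F_w$ carries the action of $G$ to right translation.

Let $\Pi_i$ be the orthogonal projection onto the complement of $\sum_xF_{bx}\mathcal S_i$, where $x$ ranges over the columns of $X$. Put

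$$
R_i=J_iF_{by}^*\Pi_iF_{by}J_i.
$$

These matrices are real and translation invariant, and they satisfy

$$
gR_ig^{-1}=R_{g(i)},\qquad0\preceq R_i\preceq J_i\mathcal A(b\xi\xi^Tb)J_i. \tag{S10}
$$

Set $\eta=(512K)^{-1/2}$, $C_1=16/\eta^2$ and $K'=C_1(2K+1)$. If all diagonal entries of all the $R_i$ are at most $2K$, define $\Gamma_i=C_1(R_i+J_i)$. Otherwise define $\Gamma_i=J_i$ for every $i$.

By (S3), (S6) and (S10), $w^T\Gamma w$ is bounded by $2C_1\|w\|^2$ plus a nonnegative normal quadratic form with mean at most $Cw^T\Omega w$. Minkowski's inequality gives (S9).

**The diagonal entries.** A diagonal entry of $\mathcal A(b\xi\xi^Tb)$ is the average of the squared entries of $b\xi$ over an orbit $D$ of relations. Its mean is at most $K$. Each actor sends at most $|D|/m$ relations of $D$ and receives at most that many. Row sums therefore bound the norm of the submatrix of $\Omega$ on $D$ by $4K|D|/m$.

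Inequality (S5) applies with $\|N\|\le40K/m$. All diagonal entries are thus at most $2K$, except with probability $2n^2e^{-cm}$. This is at most $n^{-30}$ because $m\ge\delta^{-2}\log n$.

**One test vector.** Fix a test space $U=\pi_\sigma\mathcal S_i$, and write $F=F_{b\xi}$. We claim that each fixed $u\in U$ with $\|u\|\le\eta\|u\|_\Omega$ satisfies

$$
\operatorname{pr}\big(\|\Pi_iFu\|<\tfrac12\|u\|_\Omega\big)\le2e^{-cM}. \tag{S11}
$$

Normalize $\|u\|_\Omega=1$ and write $\xi=\Omega^{1/2}z$. For any vector $v$, let $T_v$ be the real-linear map $z\mapsto F_{b\Omega^{1/2}z}v$. Then

$$
\|T_vz\|^2=z^T\Omega^{1/2}b\,\mathcal A(vv^*)\,b\,\Omega^{1/2}z,\qquad\|T_v\|_F=\|(I-P_0)v\|_\Omega.
$$

Apply Lemma S3 to the envelope $(\Sigma_j)$, with $\lambda=0$. For small $\delta$, (S7) gives $\|u-\tilde u\|_\Omega\le1/8$. Together with (S8), this yields

$$
\|T_{\tilde u}\|_F\ge7/8,\qquad\|T_u-T_{\tilde u}\|_F\le1/8,\qquad\|T_{\tilde u}\|^2\le20/M.
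$$

The projection $\Pi_i$ commutes with right translation by $G_i$. Hence $\Pi'=(I-\Pi_i)\pi_\sigma$ is an orthogonal projection. Its range is $\sum_xF_{bx}U$, which has real dimension at most $2p\mu$. Since $\pi_\sigma T_u=T_u$, we have $\Pi_iT_u=(I-\Pi')T_u$, and

$$
\|\Pi_iT_u-T_{\tilde u}\|_F\le\tfrac18+(40p\mu/M)^{1/2}\le\tfrac14.
$$

The Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance (Mirsky, 1960). Truncating the singular values $s_l$ of $\Pi_iT_u$ at $(20/M)^{1/2}$ moves them no further from those of $T_{\tilde u}$. It follows that

$$
\sum_l\min(s_l^2,20/M)\ge(5/8)^2>1/3.
$$

The variable $\|\Pi_iT_uz\|^2$ stochastically dominates $\sum_l\min(s_l^2,20/M)z_l^2$. The lower bound in (S5), with $\omega$ a small multiple of $M$, now proves (S11).

**All test vectors.** We use random rounding, as in Livshyts (2021). Let $u_1,\ldots,u_\mu$ be a basis of $U$ that is orthonormal for $\|\cdot\|_\Omega$. Since $\sum_lu_lu_l^*\preceq\Omega^{-1}$, the quadratic form $\sum_l\|Fu_l\|^2$ in $z$ has norm at most $10$. Its trace is at most $\mu$. By (S5), there is an absolute constant $C_0$ such that

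$$
\sum_l\|Fu_l\|^2\le C_0\nu \tag{S12}
$$

except with probability $2n^{-30}$.

Choose a constant $\theta>0$ with $2^{1/2}\theta\le\eta/4$ and $2C_0\theta^2\le1/64$. Consider the vectors $u'\in U$ with $\|u'\|_\Omega\le2$ whose coordinates have real and imaginary parts in $\theta\nu^{-1/2}\mathbb Z$. They correspond to integer vectors of length $2\mu$ whose absolute entries sum to at most $4\nu/\theta^2$. Their number is at most

$$
e^{4\nu/\theta^2}\Big(\sum_{k\in\mathbb Z}e^{-|k|}\Big)^{2\mu}\le e^{6\nu/\theta^2}\le e^{12\delta^2M/\theta^2}.
$$

By (S11), for small $\delta$, all such vectors with $\|u'\|\le\eta\|u'\|_\Omega$ satisfy $\|\Pi_iFu'\|\ge\|u'\|_\Omega/2$, except with probability $n^{-30}$.

Suppose that this event and (S12) hold. Take any $u\in U$ with $\|u\|_\Omega=1$ and $\|u\|\le\eta/4$. Round its real coordinates independently and without bias to adjacent lattice values. The result $u'$ always satisfies $\|u-u'\|_\Omega\le2^{1/2}\theta$, and the mean of $\|F(u-u')\|^2$ over the rounding is at most $2C_0\theta^2$. Since $\Omega\succeq I$, some outcome therefore has

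$$
\tfrac12\le\|u'\|_\Omega\le2,\qquad\|u'\|\le\eta/2,\qquad\|F(u-u')\|\le\tfrac18.
$$

Hence $\|\Pi_iFu\|\ge1/4-1/8=1/8$.

Every $u\in U$ with $\|u\|_\Omega=1$ thus satisfies either $u^*R_iu\ge1/64$ or $\|u\|^2>\eta^2/16$. In both cases $C_1u^*(R_i+J_i)u\ge1$. Lemma S1 and a union bound give $\Gamma_i\succeq\Sigma_i$ for all $i$, with probability at least $1-n^{-20}$. By (S3), the family is then an envelope. $\square$

### S2.4 Refining an envelope

**Proposition S5.** *Given a fixed star family with bound $K'$ and a fold $P_ty$ with $t\ge1$, one can construct a translation invariant estimator $\check\Omega\in\mathcal C(G)$ with the following property. If the family is an envelope, then with probability at least $1-n^{-20}$,*

$$
-C_2\delta\,\Gamma\preceq\check\Omega-\Omega\preceq C_2\delta\,\Gamma,
$$

*where $C_2$ depends only on $K$ and $p$.*

*Proof.* **Construction.** Put $b=b_t$ and $\lambda=5000K'$, and define $B$, $B_i$ and $\tilde u$ by the formulas in Lemma S3. For invariant symmetric $H$, define the seminorm

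$$
[H]=\max_i\ \sup\{|\tilde u^*H\tilde u|:\ u\in\mathcal S_i,\ \|u\|_{B_i}=1\}.
$$

Let $Q$ project onto the column space of $B^{-1/2}bX$, and put

$$
\zeta=(I-Q)B^{-1/2}by,\qquad e=B^{1/2}\zeta.
$$

These vectors are translation invariant. Let $\check\Omega$ minimize $[\mathcal A(ee^T)-\Omega']$ over $\Omega'$ in the compact convex set $\mathcal C(G)$, with ties broken by least Frobenius norm.

**Concentration.** Suppose that $\Gamma\succeq\Omega$. Take $u$ in a test space with $\|u\|_{B_i}=1$, and let $N$ be as in (S8). Then $\tilde u^*\mathcal A(ee^T)\tilde u=\zeta^TN\zeta$.

The matrix $D=B^{-1/2}b^2\Omega B^{-1/2}$ has norm at most $10$, and $\operatorname{tr}(ND)=\tilde u^*\Omega\tilde u$ by (S6). The centered normal vector $\zeta$ has covariance $(I-Q)D(I-Q)$. This differs from $D$ by a matrix of rank at most $2p$ and norm at most $10$. Therefore

$$
|E(\zeta^TN\zeta)-\tilde u^*\Omega\tilde u|\le40p/M\le40p\delta^2.
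$$

As a form in a standard normal vector, $\zeta^TN\zeta$ has trace at most $20$ and norm at most $20/M$. Inequality (S5), with $\omega=30\nu\le60\delta^2M$, gives

$$
|\tilde u^*\{\mathcal A(ee^T)-\Omega\}\tilde u|\le C\delta
$$

except with probability $2e^{-30\nu}$.

The unit sphere of the test space has a $1/4$-net with at most $9^{2\mu}$ points. The supremum of the absolute value of a Hermitian form on the sphere is at most twice its maximum on the net. By Lemma S1 and a union bound, $[\mathcal A(ee^T)-\Omega]\le C\delta$ with probability at least $1-n^{-20}$. On this event, the minimizing property of $\check\Omega$ shows that $H=\check\Omega-\Omega$ satisfies $[H]\le2C\delta$.

**Use of the zero pattern.** Let $s$ be the least number with $\pm H\preceq sB$. Take any $u\in\mathcal S_i$ with $\|u\|_{B_i}=1$, so that $\|u\|^2\le1/\lambda$. By (S4) and (S7), for small $\delta$,

$$
\|u\|_B^2\le2,\qquad\|u-\tilde u\|_B\le1/24.
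$$

Consequently

$$
|u^*Hu|\le[H]+s\|u-\tilde u\|_B\big(2\|u\|_B+\|u-\tilde u\|_B\big)\le s',\qquad s'=[H]+s/8.
$$

Thus $\pm J_iHJ_i\preceq s'B_i$. Restricting to two relations gives $\pm J_{ij}HJ_{ij}\preceq s'(2K'+\lambda)J_{ij}\preceq2\lambda s'J_{ij}$. Since $H$ has the zero pattern of $\mathcal C(G)$, identity (S2) yields

$$
\pm H\preceq s'(2B+2\lambda I)\preceq4s'B.
$$

So $s\le4[H]+s/2$, that is, $s\le8[H]$. Finally, $B\preceq(1+\lambda)\Gamma$ because $\Gamma\succeq\Omega\succeq I$. $\square$

### S2.5 Proof of Theorem 2

**The estimator.** Fix $t\in\{0,\ldots,5\}$, and choose four folds with indices in $\{1,\ldots,5\}\setminus\{t\}$. Apply Proposition S4 to the first, obtaining a family $(\Gamma_i^{(0)})$. For $l=1,2,3$, apply Proposition S5 to the next fold and the family $(\Gamma_i^{(l-1)})$. Call the result $\check\Omega_l$, and put

$$
\Gamma_i^{(l)}=J_i\check\Omega_lJ_i+C_2\delta\,\Gamma_i^{(l-1)}.
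$$

When $C_2\delta\le1/2$, this is again a star family with bound $K'$. Write $\Gamma_{[t]}=\Gamma^{(0)}$ and define

$$
\hat\Omega_t=\check\Omega_3+\delta^2\Gamma_{[t]},\qquad\hat\Omega=\sum_{t=0}^5P_t\hat\Omega_t.
$$

Each $\hat\Omega_t$ commutes with $P_t$, is translation invariant, and is independent of $P_t\xi$. For every outcome, $I\preceq\hat\Omega\preceq CnI$.

**Accuracy of the weights.** The folds are independent, so Proposition S5 applies conditionally at each step. Let $\mathcal E$ be the event that the conclusions of both propositions hold at all steps, for all six values of $t$. Its complement has probability at most $24n^{-20}$. On $\mathcal E$, inequality (S3) applied to $\check\Omega_l$ gives, inductively,

$$
\Omega\preceq\Gamma^{(l)}\preceq(1+2K)\Omega+2C_2\delta\,\Gamma^{(l-1)}.
$$

Hence $\Gamma^{(2)}\preceq C\Omega_t^\circ$, where $\Omega_t^\circ=\Omega+\delta^2\Gamma_{[t]}$. The last refinement therefore gives

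$$
(1-C\delta)\Omega_t^\circ\preceq\hat\Omega_t\preceq(1+C\delta)\Omega_t^\circ. \tag{S13}
$$

Define

$$
A_t=\Omega^{-1/2}\Gamma_{[t]}\Omega^{-1/2},\qquad\Delta_t=I-\Omega^{1/2}\hat\Omega_t^{-1}\Omega^{1/2},\qquad\Delta=\sum_tP_t\Delta_t.
$$

Then $\Delta=I-\Omega^{1/2}\hat\Omega^{-1}\Omega^{1/2}$. By (S13) and $\Omega_t^\circ\succeq\Omega$, the matrix $\Delta_t$ is within $C\delta$ in norm of $I-(I+\delta^2A_t)^{-1}$. The square of the latter matrix is at most $\delta^2A_t$. Thus, on $\mathcal E$,

$$
\Delta_t^2\preceq C\delta^2(I+A_t). \tag{S14}
$$

**Moment bounds.** Put $z=\Omega^{-1/2}\xi$ and $Z=\Omega^{-1/2}XV^{1/2}$, so that $Z^TZ=I$. Let

$$
W=V^{-1/2}\hat VV^{-1/2}=(I-Z^T\Delta Z)^{-1},\qquad Y=\operatorname{tr}(Z^T\Delta^2Z),\qquad\bar Y=1+\sum_t\operatorname{tr}(Z^TP_tA_tP_tZ).
$$

By (S9), $E\bar Y^4\le C$. For positive definite $H$ we have $(Z^TH^{-1}Z)^{-1}\preceq Z^THZ$. This inequality, (S13) and (S14) show that $\|W\|\le C\bar Y$ and $Y\le C\delta^2\bar Y$ on $\mathcal E$. Off $\mathcal E$, we still have $\|W\|\le Cn$ and $Y\le Cn^2$. Since $\delta^2\ge1/n$,

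$$
E\|W\|^4\le C,\qquad EY^4\le C\delta^8. \tag{S15}
$$

Next, $Z^T\Delta z=\sum_tZ^T\Delta_tP_tz$. Given the folds other than $t$, the term with index $t$ is a centered normal vector with total variance $\operatorname{tr}(Z^TP_t\Delta_t^2Z)\le Y$. Therefore

$$
E\|Z^T\Delta z\|^4\le C\,EY^2\le C\delta^4. \tag{S16}
$$

**Conclusion.** Direct calculation gives

$$
V^{-1/2}(\hat\beta-\hat\beta_{GLS})=W(Z^T\Delta Z\,Z^Tz-Z^T\Delta z),\qquad W-I=WZ^T\Delta Z.
$$

Here $\|Z^T\Delta Z\|^2\le Y$, and $Z^Tz$ is standard normal in $\mathbb R^p$. The Cauchy–Schwarz inequality, (S15) and (S16) bound the second moments of both expressions by $C\delta^2$. This is the second inequality of the theorem.

The difference $\hat\beta-\hat\beta_{GLS}$ is translation invariant, so it is a function of $y-X\hat\beta_{GLS}$. By normality it is independent of $\hat\beta_{GLS}$, which is unbiased. Hence

$$
E\{(\hat\beta-\beta)(\hat\beta-\beta)^T\}=V+E\{(\hat\beta-\hat\beta_{GLS})(\hat\beta-\hat\beta_{GLS})^T\}\preceq(1+C\delta^2)V.\qquad\square
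$$

## S3 Proof of Corollary 4

(a) Here $\kappa-1/m=n-2$, so Theorem 1 gives the lower bound. Since $I\preceq\Omega\preceq4KnI$, ordinary least squares has variance at most $4Kn/\|x\|^2\le4KnV$.

(b) Every actor has $n/m$ classes, each containing at least $m-1$ actors. Thus $\kappa=n/m^2$, and $O$ in Theorem 1 may be the set of all actors. In the range $Cn^{1/2}\le m\le n/\log n$, we have $\delta^2\le2\kappa$, and Theorem 2 gives the upper bound. The first term of (2), with $k=n/m-1$ and $d=1$, gives the lower bound.

If $m\le n^{1/2}/2$, then $n/m\ge4m\ge2m+3$. Merge the classes into $2m+3$ cells, each containing at least

$$
d=(m-1)\Big\lfloor\frac{n}{m(2m+3)}\Big\rfloor\ge\frac n{16m}
$$

actors. The second term of (2) equals $d/40\ge n/(640m)$.

If $m/n^{1/2}\to\infty$, then $\delta\to0$, and Theorem 2 gives $\rho(G)\to1$. Otherwise $\kappa-1/m=(n-m)/m^2$ is bounded away from zero along a subsequence, and Theorem 1 rules out this limit.

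(c) Each class of $i$ has at most $|G_i|=|G|/m_i$ members, so $r_i/m_i\ge(n-1)/|G|$. If some $r_i\ge2$, the last paragraph of Section S1.2 gives $\rho(G)\ge1+c(n-1)/(2|G|)$. If every $r_i=1$, then $G$ is transitive on ordered pairs and $|G|\ge n(n-1)$. In either case $\rho(G)\to1$ requires $|G|/n\to\infty$.

The group of maps $i\mapsto ai+b$ is transitive. The classes of actor $0$ are the cosets of the multiplicative subgroup of order $h$. Hence $m=n$ and $\kappa=(n-1)/(nh)$. In the stated range, both $\kappa-1/m$ and $\delta^2$ have order $1/h$, and Theorems 1 and 2 give the result. $\square$
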